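\documentclass[9pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mT}{{\mathbb T}}
\newcommand{\mZ}{{\mathbb Z}}
\newcommand{\mR}{{\mathbb R}}
\newcommand{\mC}{{\mathbb C}}
\newcommand{\cO}{{\mathcal O}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}

\begin{document}

\title{How the mean-square prediction error of a vector\\ random field can depend on the time-arrow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how far the asymmetry between prediction and postdiction of multivariate processes can be pushed when the index set is $\mZ^\nu$. A time-arrow is then a translation-invariant total order, and for $\nu\ge2$ there is a continuum of them. A scalar stationary field has the same prediction error for all of them. We show that once two auxiliary channels are observed, the only constraint left is upper semicontinuity. Every upper semicontinuous function from time-arrows to real positive semidefinite $m\times m$ matrices is exactly the error covariance of the first $m$ channels of an $(m+2)$-variate stationary Gaussian field. We also show that, for $\nu\ge2$, a bivariate field can be deterministic in any prescribed $G_\delta$ set of directions and regular in all the others. In both constructions the covariances can be made to decay at any prescribed subexponential rate.
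\end{abstract}

\section{Introduction}

Consider a stationary random field $\{\xi_k\mid k\in\mZ^\nu\}$ with values in $\mR^d$ and spectral density $\Phi$. Any translation-invariant total order $P$ of the lattice can serve as a time-arrow. Let $\Omega_P$ be the covariance of the error in predicting $\xi_0$ from the values at earlier sites. Helson and Lowdenslager \cite{HL} extended the formulas of Szeg\H o and of Wiener and Masani \cite{WM} to this setting:
\begin{equation}\label{eq:HL}
\det\Omega_P=\exp\int\log\det\Phi .
\end{equation}
(See \cite[Theorem B]{Austin} for a version that covers random orders on any countable group.) The right-hand side does not involve $P$. Thus the error of a scalar field does not depend on the time-arrow, whereas for a vector field \eqref{eq:HL} controls only a determinant.

On $\mZ$ there are two time-arrows. Chen, Karlsson and Georgiou \cite{CKG} exhibit a bivariate process that is regular for one and deterministic for the other. They characterize the regular rank-one processes with this property through the cyclic vectors of Douglas, Shapiro and Shields \cite{DSS}. The phenomenon goes back to the classical regularity criteria for processes of deficient rank; see \cite{MW} and \cite[Section 4.5]{LP}.

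For $\nu\ge2$ there is a continuum of time-arrows, and neighboring ones share much of their past. One might therefore expect their errors to be tied together. The deterministic directions might have to fill a half-circle, say, or the error might have bounded variation. One tie is evident. A predictor that uses finitely many sites remains valid for all nearby time-arrows, so $\Omega_P$ is upper semicontinuous in $P$.

Our main result, Theorem~\ref{thm:main}, says that for a group of channels predicted with the help of others this is the only tie. Every upper semicontinuous function with real positive semidefinite $m\times m$ values is the leading block of $\Omega_P$ for a field with $m+2$ channels. For instance, the first channel of a trivariate field can have error variance $2$ for one time-arrow and $1$ for every other. If only the dichotomy between regular and deterministic is at stake, two channels in all are enough. For $\nu\ge2$, the possible sets of deterministic directions of a bivariate field are precisely the $G_\delta$ sets (Theorem~\ref{thm:bi}).

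Wold decompositions of random fields relative to a given order have been studied extensively; see \cite{HL,FMP} and, for vector fields, \cite{Cuny}. We know of no earlier description of how the error can vary with the order. The closest realization theorems come from dynamics. Boyle and Lind \cite{BL} and Hochman \cite{Hoch} showed that every nonempty closed set of directions is the non-expansive set of a $\mZ^2$ action, and Robinson, Rosenblatt and \c{S}ahin \cite{RRS} prescribe non-ergodic directions of Gaussian actions. From the one-variable theory we borrow two classical devices. One is the use of rapidly convergent sums of rational functions whose poles violate the Blaschke condition (cf.\ \cite{DSS}). The other is the duality between a spectral density and its inverse (cf.\ \cite{Mas}).

Section~\ref{sec:prel} collects definitions and standard facts. Section~\ref{sec:MA} gives a moving-average field that is almost perfectly predictable only for a prescribed set of time-arrows. Section~\ref{sec:bi} superposes such examples to prescribe the deterministic directions, and Section~\ref{sec:char} characterizes the error covariances. The proofs of two lemmas are deferred to the Appendix.

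All fields are real, Gaussian, zero-mean and stationary, and have a spectral density on the torus $\mT^\nu$. Integrals over $\mT^\nu$ are normalized. We write $\hat g(k)$ for Fourier coefficients and $\supp g$ for the set where they are nonzero. ``Polynomial'' means Laurent polynomial in $z=(z_1,\dots,z_\nu)$, and ``zero-free'' refers to the torus. The monomial $z^k$ represents delay by $k$. Thus the Kolmogorov isomorphism identifies $\sum_k\hat a(k)\xi_{-k}$ with the row $a$ in the space $L_2(\Phi)$, whose squared norm is $\int a\Phi a^*$. Allowing complex coefficients in predictors does not change the errors. Inequalities between matrices are in the semidefinite order, and $[X]$ is the leading $m\times m$ block of $X$.

\section{Preliminaries}\label{sec:prel}

A \emph{time-arrow} is a set $P\subset\mZ^\nu$ such that $P+P\subset P$ and $\mZ^\nu$ is the disjoint union of $P$, $\{0\}$ and $-P$. We write $k\prec l$ when $l-k\in P$. The set $\cO$ of time-arrows is a compact metrizable space \cite{Sik}, with a base formed by the clopen (closed and open) sets
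\[
V(C)=\{P\,:\,C\subset P\},\qquad C\subset\mZ^\nu\text{ finite}.
\]
In particular, $\cO$ has countably many clopen subsets. The \emph{direction} of $P$ is the unique unit vector $v$ with $k\cdot v\ge0$ for all $k\in P$. It depends continuously on $P$, and every unit vector occurs.

The remote past in direction $v$ is the space
\[
\bigcap_{t}\overline{\rm span}\{\xi_{-k}\,:\,k\cdot v\ge t\},
\]
which is invariant under lattice translations. The field is \emph{deterministic} in direction $v$ if this space contains the whole field. We call the field \emph{regular} for $P$ if $\xi_k=\sum_{l\succeq0}G_lw_{k-l}$ with $w$ a white noise and $G_0\ne0$. In that case $\Omega_P\ge G_0G_0^*$, and the remote past in the direction of $P$ is trivial.

A function is \emph{$P$-causal}, or simply causal, if its support lies in $P\cup\{0\}$. A product of two causal $L_2$ functions is causal, and its mean is the product of the means. The matrix $\Omega_P=\Omega_P(\Phi)$ is the infimum of $\int A\Phi A^*$ over causal matrix polynomials $A$ with mean $I$. It is monotone in $\Phi$.

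\begin{prop}\label{prop:usc}
If $P_n\to P$ and $\Phi_n\to\Phi$ in $L_1$, then
\[
\Omega_{P_n}(\Phi_n)\le\Omega_P(\Phi)+o(1)I .
\]
Consequently, let $U$ be a constant matrix and $T$ a continuous function. If $U\Omega_P(\Phi)U^*<T(P)$ on a compact set of time-arrows, then the same holds for all spectral densities close enough to $\Phi$ in $L_1$.
\end{prop}
\begin{IEEEproof}
A polynomial $A$ that is nearly optimal for $(P,\Phi)$ is $P_n$-causal for large $n$. The second statement follows by compactness.
\end{IEEEproof}

Let $p\neq0$ be a scalar or row polynomial, and let $k_P(p)$ be the $\prec$-least point of its support. The polynomial $p^P=z^{-k_P(p)}p$ is causal, and its mean is the \emph{lowest coefficient} of $p$. If $p$ is zero-free, expand $\log|p|=\sum c_kz^k$ and define the \emph{outer function}
\[
O=\exp\Big(c_0+2\sum_{k\in P}c_kz^k\Big).
\]
Then $|O|=|p|$, and $O^{\pm1}$ are causal with absolutely convergent Fourier series. The mean of $O$ is $\mu(p):=\exp\int\log|p|$. Put
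\begin{equation}\label{eq:kappa}
\kappa_P(p)=|\hat p(k_P(p))|/\mu(p).
\end{equation}
This is the length of the mean of the all-pass function $p^P/O$, so $0<\kappa_P(p)\le1$. It measures how close $p$ is to being minimum-phase for $P$. It is locally constant in $P$, and $\kappa_P(qp)=\kappa_P(q)\kappa_P(p)$ for zero-free scalar $q$.

Finally, we fix an arbitrary weight $\omega\ge1$ on $\mZ^\nu$ with $\log\omega(k)=o(|k|)$, and set
\[
\|\Phi\|_\omega=\sum_k\omega(k)\|\hat\Phi(k)\| .
\]
This norm is complete and dominates the uniform norm. When it is finite, the covariances are $O(1/\omega(k))$. Holomorphic functions that converge uniformly on a fixed neighborhood of $\mT^\nu$ converge in this norm.

\section{A moving-average field that singles out a set of time-arrows}\label{sec:MA}

By a \emph{box} we mean a set
\[
C=\Big\{s+\sum_{i\in F}b_i\,:\,F\subset\{1,\dots,r\}\Big\},\qquad 0\notin C,
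\]
given together with its generators $s,b_1,\dots,b_r\in\mZ^\nu\setminus\{0\}$. For $0<\delta<1/2$ let
\begin{equation}\label{eq:ZQ}
Z=z^s\prod_{i=1}^r\big(1+(1-\delta)z^{b_i}\big),\qquad Q=Z+\delta^{r+1}.
\end{equation}
The polynomial $Z$ is nearly minimum-phase for every time-arrow at once. The added constant hardly changes its values, but it becomes the lowest coefficient precisely when $C\subset P$.

To see the effect, let $w$ be a white noise and consider
\[
x_k=\sum_l\hat Q(l)w_{k-l},\qquad y_k=w_k .
\]
For $P\in V(C)$, the past of $y$ predicts $x_0$ with root-mean-square error $\delta^{r+1}$. For every other $P$, the variable $w_{-k_P(Q)}$ is orthogonal to the past of both channels, and the error is at least $(1-\delta)^r$. We record this contrast in terms of \eqref{eq:kappa}.

\begin{lemma}\label{lm:box}
The polynomial $Q$ is zero-free, $|Z/Q-1|\le2\delta$, and
\begin{align*}
\kappa_P(Q)&\le2\delta&&\text{for }P\in V(C),\\
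\kappa_P(Q)&\ge(1-\delta)^{r+1}&&\text{for }P\notin V(C).
\end{align*}
\end{lemma}
\begin{IEEEproof}
Since $|Z|\ge\delta^r$, we have $|Q/Z-1|\le\delta$. Since $\mu(Z)=1$, it follows that $|\mu(Q)-1|\le\delta$. If $C\subset P$, the lowest coefficient of $Q$ is $\delta^{r+1}$. Otherwise it is the lowest coefficient of $Z$, which is at least $(1-\delta)^r$.
\end{IEEEproof}

\begin{cor}\label{cor:bump}
For each clopen $V\subset\cO$ and $\tau>0$ there is a zero-free polynomial $Q$, with nonnegative coefficients, such that $\kappa_P(Q)\le\tau$ on $V$ and $\kappa_P(Q)\ge1-\tau$ off $V$.
\end{cor}
\begin{IEEEproof}
Given $P\in V$, choose $0\prec k_0\prec\dots\prec k_r$ with $V(\{k_0,\dots,k_r\})\subset V$. The box $C$ with $s=k_0$ and $b_i=k_i-k_0$ contains every $k_i$ and lies in $P$. Thus $P\in V(C)\subset V$. By compactness, $V$ is a finite union of such sets $V(C)$. Multiply the corresponding polynomials \eqref{eq:ZQ}, with $\delta$ small.
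\end{IEEEproof}

\section{A bivariate field with prescribed deterministic directions}\label{sec:bi}

We now superpose infinitely many filters $1/Q$ at rapidly decreasing amplitudes. The result is a version, with many time-arrows, of the non-reversible process in \cite{CKG}.

\begin{thm}\label{thm:bi}
Let $\nu\ge2$. The deterministic directions of any field form a $G_\delta$ subset of the unit sphere. Conversely, for every $G_\delta$ set $E$ there is a bivariate field with $\|\Phi\|_\omega<\infty$ that is deterministic in each direction $v\in E$, and regular for each time-arrow whose direction is not in $E$.
\end{thm}

Thus a field can be deterministic in exactly one direction, or in all directions but one. It can also be deterministic in a residual set of directions and regular in almost every direction.

\begin{IEEEproof}
By stationarity, a field is deterministic in direction $v$ if and only if each component of each $\xi_l$ is at distance zero from ${\rm span}\{\xi_{-k}:k\cdot v>0\}$. These countably many distances are upper semicontinuous in $v$, which proves the first claim.

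For the converse we use
\[
x_k=w_k,\qquad y_k=\sum_l\hat f(l)w_{k-l},
\]
with $w$ a white noise. If $E$ is empty, take $f=0$. Otherwise write $E=\bigcap_jU_j$ with $U_1\supset U_2\supset\cdots$ open.

\emph{Choice of boxes.} For a box $C$, let $J(C)$ be the set of unit vectors $v$ with $k\cdot v\ge0$ for all $k\in C$. Given $v$, there are boxes with $r=\nu-1$ such that $k\cdot v>0$ on $C$ and $J(C)$ has arbitrarily small diameter. Indeed, take the vertices of a large cube centered at $v$ in the hyperplane $v+v^\perp$, approximate the generators by rational vectors, and clear denominators.

Hence $U_j$ can be covered by countably many compact sets $K$, each with a box $C$ such that $k\cdot v>0$ for $(k,v)\in C\times K$ and $J(C)\subset U_j$. We can arrange that no point lies in infinitely many of these $J(C)$. To do so, cover each shell $2^{-i}\le{\rm dist}(v,U_j^c)\le2^{1-i}$ by finitely many sets $K$ that meet it and have ${\rm diam}\,J(C)<2^{-i-1}$. If $U_j$ is the whole sphere, use a finite cover.

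List the pairs obtained for all $j$, with repetitions, as $(K_n,C_n)$. Each $v\in E$ lies in infinitely many $K_n$, and each $v\notin E$ lies in only finitely many $J(C_n)$.

\emph{Choice of $f$.} We construct $f_n=\sum_{j\le n}\epsilon_j/Q_j$ inductively, with $f_0=0$. Choose a real polynomial $T_n$ that is divisible by $Q_1\cdots Q_{n-1}$ and satisfies $\|T_n-1\|_\infty\le1/n$. This is possible because the product is zero-free. Then $T_nf_{n-1}$ is a polynomial.

Define $Z_n,Q_n$ from $C_n$ by \eqref{eq:ZQ} with $\delta=2^{-n-1}$. Dilating $C_n$ by a positive integer changes neither $J(C_n)$ nor the estimates of Lemma~\ref{lm:box}. We dilate so that every exponent $k$ of $Z_nT_n$ and of $Z_nT_nf_{n-1}$ satisfies $k\cdot v\ge n$ for all $v\in K_n$.

Then take $\epsilon_n>0$ so small that
\[
\epsilon_n\|1/Q_n\|_\infty\le2^{-n}\min\{1,\epsilon_1,\dots,\epsilon_{n-1}\},
\]
and that passing from $f_{n-1}$ to $f_n$ changes the spectral density by at most $2^{-n}$ in $\|\cdot\|_\omega$. The limit $f$ satisfies $\|f-f_n\|_\infty\le2^{-n}\epsilon_n$, and $\|\Phi\|_\omega<\infty$.

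\emph{Directions in $E$.} Consider the polynomial rows $a_n=\epsilon_n^{-1}Z_nT_n\,(-f_{n-1},\;1)$. Since $|Z_n|\le2^{\nu-1}$,
\[
a_n\begin{pmatrix}1\\ f\end{pmatrix}=T_n\Big(\frac{Z_n}{Q_n}+Z_n\frac{f-f_n}{\epsilon_n}\Big)\longrightarrow1
\]
uniformly. So the estimators $\sum_k\hat a_n(k)\xi_{-k}$ converge to $w_0$. When $v\in K_n$, the $n$th one involves only $k$ with $k\cdot v\ge n$. For $v\in E$, therefore, $w_0$ belongs to the remote past. By translation so does every $w_k$, and with them the whole field.

\emph{Directions outside $E$.} Let $P$ have direction $v\notin E$. If $P\in V(C_n)$ then $v\in J(C_n)$, and this happens only finitely often. By Lemma~\ref{lm:box}, $\prod_n\kappa_P(Q_n)>0$.

Let $O_n$ be the outer function of $Q_n$. The function $B_n=Q_n^P/O_n$ is causal and unimodular, with mean $\kappa_P(Q_n)$. Hence
\[
\|1-B_j\cdots B_n\|_2^2=2-2\kappa_P(Q_j)\cdots\kappa_P(Q_n).
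\]
It follows that $\prod_nB_n$ converges in $L_2$ to a causal unimodular function $B$ with positive mean and real coefficients.

Since $0\in\supp Q_n$, we have $k_P(Q_n)\preceq0$, and so $B_n/Q_n=z^{-k_P(Q_n)}/O_n$ is causal. Thus every $B/Q_n$ is causal, and so is $Bf$. Filtering $w$ by $1/B$ gives a white noise. The causal filter $(B,Bf)^T$, whose mean is nonzero, generates $\xi$ from it.
\end{IEEEproof}

\section{Characterization of the error covariance as a function of the time-arrow}\label{sec:char}

Theorem~\ref{thm:bi} says nothing about the size of a nonzero error. We now prescribe the error itself. A matrix function $\Sigma$ on $\cO$ is \emph{upper semicontinuous} if, for each $P$ and $\delta>0$, we have $\Sigma(P')\le\Sigma(P)+\delta I$ for all $P'$ near $P$. Recall that $[\Omega_P]$ is the error covariance of the first $m$ channels when they are predicted from the past of all channels.

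\begin{thm}\label{thm:main}
Let $\nu,m\ge1$, and let $\Sigma$ map $\cO$ to the real positive semidefinite $m\times m$ matrices. The following conditions are equivalent.
\begin{itemize}
\item[(a)] Some field with $d\ge m$ channels has $[\Omega_P]=\Sigma(P)$ for all $P$.
\item[(b)] $\Sigma$ is upper semicontinuous.
\item[(c)] Some field with $m+2$ channels and $\|\Phi\|_\omega<\infty$ has $[\Omega_P]=\Sigma(P)$ for all $P$.
\end{itemize}
In (c) one can take $\Phi(z)$ to be a fixed constant times an orthogonal projection of rank $m+1$ at every $z$.
\end{thm}

Clearly (c) implies (a), and (a) implies (b) by Proposition~\ref{prop:usc}. For the remaining implication put $d=m+2$. To a zero-free real polynomial row $R$ of length $d$ we associate
\[
\Phi_R=I-R^*R/|R|^2,\qquad \Omega_P(R):=\Omega_P(\Phi_R).
\]
This is the spectral density of white noise constrained by the equation $R\xi=0$. We work with rows in general position.

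\begin{defn}
Two nonzero scalar polynomials are \emph{strongly coprime} if every nonempty sum of terms of the first is coprime, as a complex Laurent polynomial, to every nonempty sum of terms of the second. A zero-free real polynomial row $R$ is \emph{admissible} if its first two entries are strongly coprime and both have the same support as $R$.
\end{defn}

Fix $p\ne0$ and a finite nonempty set $S$. The sums of terms of $p$ have finitely many irreducible factors, and none of these divides a monomial. So all real polynomials supported in $S$, outside finitely many proper linear subspaces, have support equal to $S$ and are strongly coprime to $p$. In particular, any zero-free real polynomial row can be made admissible by an arbitrarily small change that preserves its support.

The proof rests on two lemmas. The first replaces \eqref{eq:HL}, which here reads $0=0$. We write $\adj$ for the adjugate matrix.

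\begin{lemma}\label{lm:det}
If $R$ is admissible, then $\Omega_P(R)$ has rank $d-1$, is continuous in $P$, and satisfies
\begin{equation}\label{eq:pdet}
\tr\adj\Omega_P(R)=\kappa_P(R)^2 .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

\begin{lemma}\label{lm:sub}
Let $R$ be admissible and $K\subset\cO$ clopen. Let $x\in\mR^m$ satisfy $xx^T\le[\Omega_P(R)]$ for all $P\in K$. For every $\eta>0$ there is an admissible $R'$ with $\|\Phi_{R'}-\Phi_R\|_\omega<\eta$ and
\[
\big\|[\Omega_P(R')]-[\Omega_P(R)]+1_K(P)\,xx^T\big\|<\eta\quad\text{for all }P .
\]
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

Lemma~\ref{lm:sub} lowers the error by a chosen amount, on a chosen set of time-arrows, through an arbitrarily small change of the spectrum. The idea is to multiply $R$ by a polynomial $Q$ from Corollary~\ref{cor:bump}, which leaves $\Phi_R$ unchanged, and then to perturb the product. By \eqref{eq:pdet}, the product of the nonzero eigenvalues of $\Omega_P$ collapses where $\kappa_P(Q)$ is small and barely moves elsewhere. The perturbation determines which linear combination of the innovations is lost.

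\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Assume (b). Call a locally constant real symmetric function $T$ a \emph{majorant} if $T>\Sigma$ everywhere. By compactness, a large multiple of $I$ is one.

Given finitely many majorants and a point $P$, any constant matrix slightly above $\Sigma(P)$ lies strictly between $\Sigma$ and all of them near $P$. Patching such constants over a finite clopen partition gives a majorant strictly below the given ones. We may take its values rational, and arbitrarily close to $\Sigma$ at any one chosen point.

There are countably many majorants with rational values. Enumerate them, and choose a majorant $\Sigma_n$ strictly below the first $n$ of them and below its predecessor. Then
\[
\Sigma_1>\Sigma_2>\cdots>\Sigma,\qquad \Sigma_n\to\Sigma\ \text{ pointwise}.
\]
After rescaling, assume $\Sigma_1<\frac12I$, and put $\Sigma_0=2I$.

We construct admissible rows $R_n$ such that
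\begin{equation}\label{eq:sandwich}
\Sigma_{n+1}(P)<[\Omega_P(R_n)]<\Sigma_n(P)\quad\text{for all }P.
\end{equation}
For $R_0$ take the constant row $(\epsilon,\dots,\epsilon,1)$ with $\epsilon>0$ small. Then $\Omega_P(R_0)=\Phi_{R_0}$, whose leading block is close to $I$.

Given $R_{n-1}$, let $T=\frac12(\Sigma_n+\Sigma_{n+1})$. The function $[\Omega_P(R_{n-1})]-T(P)$ is positive definite, and it is continuous by Lemma~\ref{lm:det}. It can therefore be approximated uniformly by a finite sum $\sum_j1_{K_j}x_jx_j^T$ with $K_j$ clopen. Subtract these terms one after another by Lemma~\ref{lm:sub}. Since $T$ is uniformly positive definite, the hypothesis of that lemma holds at each step provided all approximation errors are small. The resulting row $R_n$ has $[\Omega_P(R_n)]$ uniformly close to $T$, so \eqref{eq:sandwich} holds. Moreover, $\Phi_{R_n}$ can be taken as close to $\Phi_{R_{n-1}}$ as we please.

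By Proposition~\ref{prop:usc}, the upper bound in \eqref{eq:sandwich} holds for all spectral densities in some closed $\|\cdot\|_\omega$-ball centered at $\Phi_{R_n}$. Make the successive choices so that these balls are nested and their radii tend to zero. Then $\Phi_{R_n}$ converges to a density $\Phi$ that lies in every ball and whose values are projections of rank $m+1$.

We have $[\Omega_P(\Phi)]<\Sigma_n(P)$ for all $n$, and so $[\Omega_P(\Phi)]\le\Sigma(P)$. On the other hand, Proposition~\ref{prop:usc} gives
\[
\Sigma(P)\le[\Omega_P(R_n)]\le[\Omega_P(\Phi)]+o(1)I .
\]
Hence $[\Omega_P(\Phi)]=\Sigma(P)$ for every $P$.
\end{IEEEproof}

Since the direction is a continuous function of the time-arrow, the case $m=1$ gives the following.

\begin{cor}
Let $\sigma$ be any upper semicontinuous function from the unit sphere to $[0,\infty)$. There is a trivariate field whose first channel has error variance $\sigma(v)$ for every time-arrow with direction $v$.
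\end{cor}

\section{Concluding remarks}

A discontinuous error covariance requires a degenerate spectrum. If $\log\det\Phi$ is integrable, then \eqref{eq:HL} and Proposition~\ref{prop:usc} force $\Omega_P$ to be continuous. Continuous profiles, however, survive the addition of noise. Let $\Sigma$ be continuous and let $\Phi$ be as in Theorem~\ref{thm:main}. By monotonicity and Proposition~\ref{prop:usc}, $[\Omega_P(\Phi+\epsilon I)]\to\Sigma(P)$ uniformly as $\epsilon\downarrow0$. Thus every continuous profile is a uniform limit of profiles of fields with $m+2$ channels and coercive spectrum.

The two auxiliary channels have different roles. One is spent on the constraint $R\xi=0$. The other supplies an innovation that the first $m$ channels do not see, and this lets us lower their error by part of an innovation. Without auxiliary channels the theorem fails, since $\det\Sigma$ would have to be constant. We do not know whether one auxiliary channel is always enough, and we have not characterized the full matrix $\Omega_P$ in a fixed dimension $d$.

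\appendix

\subsection{Proof of Lemma~\ref{lm:det}}

We first show that strongly coprime polynomials have no common inner factor, for any time-arrow.

\begin{lemma}\label{lm:bezout}
Let $p,q$ be strongly coprime and $P\in\cO$. There are causal polynomials $\alpha_n,\beta_n$ such that $\alpha_np^P+\beta_nq^P\to1$ in $L_2$.
\end{lemma}
\begin{IEEEproof}
We may assume $p=p^P$ and $q=q^P$. It suffices to prove the following.

\smallskip
\emph{Claim. If $\phi\in L_2$ and $\phi p$, $\phi q$ are causal, then $\phi$ is causal.}
\smallskip

Indeed, suppose that $\bar\phi$ is orthogonal to $z^kp$ and $z^kq$ for all $k\succeq0$. Then $\phi p$ and $\phi q$ are causal with mean zero. By the claim, and since $\hat p(0)\neq0$, so is $\phi$. Thus $\bar\phi\perp1$.

We prove the claim by induction on $\nu$, the case $\nu=0$ being trivial. Let $v$ be the direction of $P$ and $\Gamma=v^\perp\cap\mZ^\nu$. For $g\in L_2$, let $g_\Gamma$ be the part of its Fourier series indexed by $\Gamma$, and put $g_\theta(t)=g(e^{i(\theta+tv)})$ for $\theta\in\mR^\nu$.

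We use a standard fact: $g$ is supported in $\{k\cdot v\ge0\}$ if and only if, for almost every $\theta$, the function $g_\theta(t)/(t+i)$ lies in the Hardy space $H_2$ of the upper half-plane. To verify it, note that for $\psi\in H_2$ the $k$th Fourier coefficient of $\theta\mapsto\int_\mR g_\theta(t)\psi(t)(t+i)^{-1}dt$ is
\[
\hat g(k)\int_\mR e^{itk\cdot v}\psi(t)(t+i)^{-1}dt .
\]
The last integral vanishes for all $\psi$ exactly when $k\cdot v\ge0$.

The function $p_\theta$ is entire and is bounded in the upper half-plane. As ${\rm Im}\,t\to\infty$ it tends to $p_\Gamma(e^{i\theta})$, which is nonzero for almost every $\theta$. For such $\theta$, its inner factor is a Blaschke product.

Next, since $p$ and $q$ are coprime, the common zero set $X\subset\mC^\nu$ of $p(e^{i\zeta})$ and $q(e^{i\zeta})$ is empty or has complex dimension at most $\nu-2$. Its image $X+\mC v$ under $(\zeta,t)\mapsto\zeta+tv$ is therefore covered by countably many complex submanifolds of positive codimension. Each of them meets $\mR^\nu$ in a null set. So $p_\theta$ and $q_\theta$ have no common zero for almost every $\theta$.

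For almost every $\theta$, the functions $h_1=\phi_\theta p_\theta/(t+i)$ and $h_2=\phi_\theta q_\theta/(t+i)$ lie in $H_2$, and $h_1q_\theta=h_2p_\theta$. Hence the Blaschke factor of $p_\theta$ divides $h_1$. It follows that $h_1/p_\theta$ is in the Smirnov class. Its boundary values $\phi_\theta/(t+i)$ are square-integrable, so it lies in $H_2$. Thus $\phi$ is supported in $\{k\cdot v\ge0\}$.

Consequently $\phi_\Gamma p_\Gamma=(\phi p)_\Gamma$ and $\phi_\Gamma q_\Gamma=(\phi q)_\Gamma$, and both are causal. The lattice $\Gamma$ has rank less than $\nu$, and $p_\Gamma,q_\Gamma$ are strongly coprime. By induction $\phi_\Gamma$ is causal. Since $k\cdot v>0$ implies $k\in P$, so is $\phi$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:det}]
We start with the classical duality for a density $\Psi$ that is bounded and boundedly invertible:
\begin{equation}\label{eq:dual}
\Omega_P(\Psi)^{-1}=\Omega_{-P}(\Psi^{-1}).
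\end{equation}
Write $\Omega=\Omega_P(\Psi)$, and let $A\in L_2$ be the optimal causal filter with mean $I$. The orthogonality relations say that $\Psi A^*$ is causal. Then $A\Psi A^*$ is causal and Hermitian, so it is the constant $\Omega$. Hence $A$ and $A^{-1}=\Psi A^*\Omega^{-1}$ are bounded and causal. In the factorization $\Psi^{-1}=A^*\Omega^{-1}A$, the factor $A^*$ and its inverse are bounded and $(-P)$-causal with mean $I$. This gives \eqref{eq:dual}.

Apply this to $\Psi=\Phi_R+\epsilon(I-\Phi_R)$. By \eqref{eq:HL}, $\det\Omega_P(\Psi)=\epsilon$, and so
\[
\adj\Omega_P(\Psi)=\Omega_{-P}(\epsilon\Psi^{-1})=\Omega_{-P}\big(\epsilon\Phi_R+R^*R/|R|^2\big).
\]
Let $\epsilon\downarrow0$. Monotonicity and Proposition~\ref{prop:usc} give
\[
\adj\Omega_P(R)=\Omega_{-P}\big(R^*R/|R|^2\big).
\]

Let $O$ be the outer function of $R$ for $P$. For a constant column $u$, the last identity reads
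\[
u^*\adj\Omega_P(R)\,u=\inf_c\|R^Pc/O\|_2^2,
\]
where $c$ ranges over $P$-causal polynomial columns with mean $u$. Apply Lemma~\ref{lm:bezout} to the first two entries of $R$. It shows that the functions $R^Pc/O$, with $c$ causal and of mean zero, are dense among causal $L_2$ functions of mean zero. The infimum is therefore the squared modulus of the mean, $|\hat R(k_P(R))u|^2/\mu(R)^2$. Thus $\adj\Omega_P(R)$ has rank one and trace $\kappa_P(R)^2$. This proves \eqref{eq:pdet} and the statement on the rank.

For continuity we use an observation that will be needed again. Write $\Omega_P(R)=LL^T$ with $L$ real and of size $d\times(d-1)$. Since $\Phi_R\le I$, we have $\|L\|\le1$. Any real $X$ with $0\le X\le\Omega_P(R)$ satisfies
\begin{equation}\label{eq:Y}
\begin{gathered}
X=LYL^T,\qquad 0\le(\det Y)I\le Y\le I,\\
\tr\adj X=\det(YL^TL)=\kappa_P(R)^2\det Y
\end{gathered}
\end{equation}
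for some $Y$. Now let $P_n\to P$, and let $X$ be a limit point of $\Omega_{P_n}(R)$. Proposition~\ref{prop:usc} gives $X\le\Omega_P(R)$. Since $\kappa_P(R)$ is locally constant, \eqref{eq:pdet} and \eqref{eq:Y} give $\det Y=1$. Hence $Y=I$ and $X=\Omega_P(R)$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lm:sub}}

We first treat a set of time-arrows on which a single predictor is nearly optimal.

\begin{lemma}\label{lm:local}
Let $R$ be admissible, $V$ clopen, and $0<\gamma<1$. Let $a$ be a real polynomial row with mean $a_0\ne0$. Suppose that, for every $P\in V$, the row $a$ is $P$-causal and
\begin{equation}\label{eq:near}
\int a\Phi_Ra^*<(1+\gamma)\beta_P,\qquad\beta_P:=a_0\Omega_P(R)a_0^T .
\end{equation}
Put $x_P=\Omega_P(R)a_0^T/\sqrt{\beta_P}$ for $P\in V$. For every $0<\delta<1$ there is an admissible $R'$ with $\|\Phi_{R'}-\Phi_R\|_\omega<\delta$ and
\begin{align*}
\|\Omega_P(R')-\Omega_P(R)\|&<\delta&&(P\notin V),\\
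\|\Omega_P(R')-\Omega_P(R)+x_Px_P^T\|&<\gamma+\delta&&(P\in V).
\end{align*}
\end{lemma}

\begin{IEEEproof}
\emph{The perturbation.} Let $\tau=\delta/5$, and take $Q$ from Corollary~\ref{cor:bump}. Let
\[
M=\prod_{k\in\supp a\setminus\{0\}}(1+\rho z^k),
\]
with $0<\rho<1$ so close to $1$ that $\kappa_P(M)\ge1-\tau$ for all $P$. For $P\in V$, the polynomial $M$ is causal and $\kappa_P(M)=1$. Let $N$ be a real scalar polynomial that has the same support as $QR$ and is strongly coprime to $Q$. Put
\[
R_\epsilon=MQR+\epsilon Na .
\]

The row $R_\epsilon$ is zero-free for small $\epsilon>0$. Since $\supp a\subset\supp M$, we have $k_P(Na)\succeq k_P(MQR)$ for every $P$. So the lowest coefficient of $R_\epsilon$ tends to that of $MQR$. As $\epsilon\to0$, therefore,
\begin{equation}\label{eq:limits}
\begin{gathered}
\|\Phi_{R_\epsilon}-\Phi_R\|_\omega\to0,\\
\kappa_P(R_\epsilon)\to\kappa_P(M)\kappa_P(Q)\kappa_P(R)\ \text{ uniformly in }P.
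\end{gathered}
\end{equation}

\emph{One combination becomes predictable on $V$.} Fix $P\in V$ and work in $L_2(\Phi_{R_\epsilon})$, where scalar multiples of $R_\epsilon$ are zero. Let $\bf H$ be the closure of the causal polynomial rows, and ${\bf H}^0$ the closure of those with mean zero. The bounded row $g=a/Q^P$ satisfies
\[
Q^Pg=a,\qquad N^Pg=-\epsilon^{-1}MR^P
\]
in this space, because $k_P(N)=k_P(Q)+k_P(R)$. Both right-hand sides are causal polynomials. Hence $g\in\bf H$ by Lemma~\ref{lm:bezout}.

Let $O$ be the outer function of $Q$. The function $Q^P-\kappa_P(Q)O$ is causal, has mean zero, and has an absolutely convergent Fourier series. It therefore multiplies $\bf H$ into ${\bf H}^0$. Modulo ${\bf H}^0$ we obtain
\[
a_0\equiv a=Q^Pg\equiv\kappa_P(Q)\,(O/Q^P)\,a .
\]
Since $|O/Q^P|=1$,
\[
a_0\Omega_P(R_\epsilon)a_0^T\le\kappa_P(Q)^2\int a\Phi_{R_\epsilon}a^* .
\]
Now $\beta_P$ is continuous and $V$ is compact. So \eqref{eq:near} gives, for small $\epsilon$,
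\begin{equation}\label{eq:kill}
a_0\Omega_P(R_\epsilon)a_0^T<(1+\gamma)\kappa_P(Q)^2\beta_P\quad\text{for all }P\in V.
\end{equation}

By Proposition~\ref{prop:usc}, \eqref{eq:kill} survives a small enough change of $R_\epsilon$. For each small $\epsilon$, choose an admissible row $R'_\epsilon$ that has the same support as $R_\epsilon$, has coefficients within $\epsilon$ of those of $R_\epsilon$, and satisfies \eqref{eq:kill}. These rows also satisfy \eqref{eq:limits}.

\emph{Nothing else is lost.} Suppose that $\epsilon_n\to0$, $P_n\to P$ and $\Omega_{P_n}(R'_{\epsilon_n})\to X$. Then $X\le\Omega_P(R)$ by Proposition~\ref{prop:usc}. Write $X=LYL^T$ as in \eqref{eq:Y}. From \eqref{eq:pdet} and \eqref{eq:limits},
\[
\det Y=\kappa_P(M)^2\kappa_P(Q)^2 .
\]
If $P\notin V$, then $Y\ge(1-\tau)^4I$, and hence
\begin{equation}\label{eq:off}
\|X-\Omega_P(R)\|\le4\tau .
\end{equation}

If $P\in V$, let $u=L^Ta_0^T/\sqrt{\beta_P}$. This is a unit vector with $Lu=x_P$. We have $\det Y=\kappa_P(Q)^2>0$, while \eqref{eq:kill} gives $u^TYu\le(1+\gamma)\kappa_P(Q)^2$. Let $Y'$ be the compression of $Y$ to $u^\perp$. Fischer's inequality $\det Y\le(u^TYu)\det Y'$ yields $\det Y'\ge1/(1+\gamma)$. Since $Y'\le I$, it follows that $Y'\ge(1-\gamma)I$. Moreover $|Yu|^2\le u^TYu\le2\tau^2$. Together these give $\|Y-(I-uu^T)\|\le\gamma+3\tau$, and therefore
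\begin{equation}\label{eq:on}
\|X-\Omega_P(R)+x_Px_P^T\|\le\gamma+3\tau .
\end{equation}

The space $\cO$ is compact, $V$ is clopen, and $\Omega_P(R)$ and $x_P$ are continuous. If $R'=R'_\epsilon$ failed the conclusion for arbitrarily small $\epsilon$, a subsequence would contradict \eqref{eq:off} or \eqref{eq:on}, because $4\tau<\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lm:sub}]
Assume $\eta<1$ and let $\gamma=\eta/3$. Fix $P_0\in K$, write $\Omega_{P_0}(R)=LL^T$ as above, and let $L_1$ consist of the first $m$ rows of $L$. Since $xx^T\le L_1L_1^T$, the equation $L_1u=x$ has a solution with $|u|\le1$. The matrix $L_1$ has size $m\times(m+1)$, so we can add a vector from its kernel to make $|u|=1$. This is where the second auxiliary channel is used.

As $L$ has full column rank, there is a real row $a_0$ with $L^Ta_0^T=u$. In the notation of Lemma~\ref{lm:local}, $\beta_{P_0}=1$ and $[x_{P_0}x_{P_0}^T]=xx^T$. By the definition of $\Omega_{P_0}$, there is a real $P_0$-causal polynomial row $a$ with mean $a_0$ and $\int a\Phi_Ra^*<1+\gamma$. By the continuity in Lemma~\ref{lm:det}, for all $P$ near $P_0$ the row $a$ is $P$-causal, satisfies \eqref{eq:near}, and gives
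\begin{equation}\label{eq:aim}
\|[x_Px_P^T]-xx^T\|<\gamma .
\end{equation}

By compactness, $K$ splits into disjoint clopen sets $V_1,\dots,V_n$, each with its own row $a$ having these properties. The inequalities \eqref{eq:near} and \eqref{eq:aim} are strict on compact sets. So there is $0<\delta<\gamma/n$ such that they remain true on $V_i$ whenever $\Phi_R$, and the restriction of $\Omega_P(R)$ to $V_i$, change uniformly by less than $n\delta$.

Apply Lemma~\ref{lm:local} with this $\delta$ to $V_1,\dots,V_n$ in turn. Each application changes the density by less than $\delta$, and changes $\Omega_P$ by less than $\delta$ outside its own set. The hypotheses therefore hold at every step. In the end the density has changed by less than $n\delta$. The block $[\Omega_P]$ differs from $[\Omega_P(R)]-1_K(P)xx^T$ by less than $2\gamma+n\delta<\eta$.
\end{IEEEproof}

\end{document}
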